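# Size versus Conservatism of Lyapunov-type Finite-time Stability Criteria for Time-varying Discrete Mean-field Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many unknowns a Lyapunov-type criterion must pass between consecutive steps to verify finite-time stability of a time-varying linear mean-field stochastic system. The criteria considered are stepwise conditions whose solutions can be chosen continuously in the coefficients. They include Lyapunov recursions and strict difference linear matrix inequalities with continuous coefficients. For large state dimension $n$ and horizon $T\ge4\log_2n$, the smallest exact criterion passes $\Theta(n^2\min\{T,n^2\})$ unknowns. A criterion passing only $O(n^2)$ unknowns, which suffices for deterministic systems, is conservative by a factor $\Omega(\min\{n,T\})$, and this order is attained. Both statements follow from a lower bound for every level of conservatism, which is sharp up to an explicit horizon. Beyond that horizon, the same bound gives the optimal size of an approximate, not necessarily recursive, description of the mean-square gains.

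## I. Introduction

Finite-time stability requires the state to respect prescribed bounds over a prescribed interval. For deterministic discrete linear systems, Amato and coauthors [2], [3] characterized it by the state transition matrix (STM) and by a single Lyapunov difference equation. In that setting, one symmetric $n\times n$ matrix per step gives an exact test for every horizon.

Zhang, Deng and Zhang [4] extended the STM approach to systems with multiplicative noise. Zhang, Deng and Shi [1] then treated mean-field systems, of the kind studied in [5], under randomly occurring gain perturbations. Their STM at time $k$ has $4^k$ blocks. They compress it by a block trace into one $2n\times2n$ Lyapunov matrix and state that the resulting test is necessary and sufficient. They also note that such a test would be new for time-varying systems without mean-field terms.

The test in the arXiv version of [1] fails in both directions, as Section V shows. We therefore ask whether any test of comparable size could succeed, and what a larger test could achieve.

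Several earlier results are related to this question. Lee [6] gave topological obstructions to describing sets of stabilizing gains by linear matrix inequalities (LMIs). Andoni et al. [7] showed that approximating all values of a positive semidefinite quadratic form takes $\Omega(n^2)$ bits, the order already reached by one Lyapunov matrix. The closest compression result is due to Lancien and Winter [8]. They approximate a quantum channel to accuracy $\delta$ by $O(n\delta^{-2}\log(n/\delta))$ Kraus operators, which play the role of STM blocks. Their lower bounds concern the number of such operators. We know of no earlier bound above $n^2$ that applies to general Lyapunov-type criteria.

Call the number of unknowns shared by consecutive steps the *width* of a criterion. For a conservatism factor $\kappa\ge1$, put
$$
\tau=\min\Big\{n^2,\ \frac{n\kappa^2}{(\kappa-1)^2}\Big\},\qquad \tau=n^2\ \text{ when }\kappa=1. \tag{1}
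$$
Thus $n\le\tau\le n^2$. For time-varying coefficients, large $n$ and $T\ge4\log_2n$, we prove the following.

- Every criterion with continuous solutions and conservatism at most $\kappa$ has width $\Omega\big(n^2(1+\min\{T,\tau\}/\kappa)\big)$. This holds with identity weights and one scalar noise.
- Explicit criteria attain this order if $T\le\tau$, if $\kappa\le1+n^{-1/2}$, or if $\kappa\ge n$.
- For $T\ge\tau$, describing the gains at time $T$ for all weights within a factor $\kappa$ takes $\Theta(n^2(1+\tau/\kappa))$ continuous real coordinates and bits. This is $\Theta(n^4)$ for $\kappa=1$ and $\Theta(n^3/\kappa)$ for $2\le\kappa\le n$.

Section II gives the definitions. Section III proves the lower bound, and Section IV gives the matching constructions. Section V examines the block-trace test, and Section VI concludes. The longer proofs are collected in the Appendix.

*Notation.* A prime denotes transposition, $\mathcal E$ expectation, and $\otimes$ the Kronecker product. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The unit sphere of $\mathbb R^{d+1}$ is $\mathbb S^d$, and $\nu_N$ is the standard Gaussian measure on $\mathbb R^N$. The letters $c,C,n_0$ denote positive absolute constants, and $c,C$ may change between occurrences.

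## II. Preliminaries

The plant and controller of [1] are
$$
\begin{aligned}
x_{k+1}&=A_1x_k+A_2\mathcal Ex_k+Bu_k+(C_1x_k+C_2\mathcal Ex_k+Du_k)w_k,\\
u_k&=(K_1+\alpha_kMF_kN_1)x_k+(K_2+\alpha_kMF_kN_2)\mathcal Ex_k .
\end{aligned}\tag{2}
$$
The initial state $x_0\in\mathbb R^n$ is deterministic and $\|F_k\|\le1$. Each $w_k$ has mean zero and variance one, each $\alpha_k$ is Bernoulli with mean $\bar\alpha$, and all these variables are independent.

For given gains and a given sequence $F_k$, the closed loop has the form
$$
x_{k+1}=\mathcal A_kx_k+\bar{\mathcal A}_k\mathcal Ex_k+(\mathcal C_kx_k+\bar{\mathcal C}_k\mathcal Ex_k)w_k, \tag{3}
$$
where the four matrices are functions of $\alpha_k$. Let $a_k\in\mathbb R^{8n^2}$ list their values at $\alpha_k=0,1$. We allow arbitrary data $a=(a_0,\dots,a_{T-1})$.

Our upper bounds hold for (3). The lower bounds use only bounded families of the special systems
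$$
x_{k+1}=\mathcal A_kx_k+\mathcal C_kx_kw_k \tag{4}
$$
with deterministic coefficients. Each such family comes from one fixed plant and controller (2) by varying $F_k$ alone. To see this, take $A_i=C_i=0$, $K_i=0$, $N_1=I$, $N_2=0$, $B=[I\ 0]$, $D=[0\ I]$ and $\bar\alpha=1$. For large $\Lambda$, set $M=\Lambda I$ and $F_k=\Lambda^{-1}[\mathcal A_k'\ \mathcal C_k']'$.

Fix weights $R_0,\dots,R_T>0$. By linearity, $x_k=X_kR_0^{1/2}x_0$ for a random matrix $X_k$. For $R\ge0$, define
$$
W_k(R)=\mathcal E(X_k'RX_k),\qquad g_k(R)=\|W_k(R)\|,\qquad G=\max_{0\le k\le T}g_k(R_k).
$$
Finite-time stability means that $x_0'R_0x_0\le\epsilon_1$ implies $\mathcal E(x_k'R_kx_k)\le\epsilon_2$ for all $k\le T$. It is equivalent to $G\le\gamma$, where $\gamma=\epsilon_2/\epsilon_1$.

**Definition 2.1.** Fix $n,T,\gamma$ and the weights. A *Lyapunov-type criterion of width $d$* is a list of conditions
$$
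(a_k,p_k,p_{k+1})\in\mathcal S_k,\qquad 0\le k<T,
$$
on unknowns $p_0,\dots,p_T\in\mathbb R^d$, where the sets $\mathcal S_k$ are arbitrary. It has *conservatism at most $\kappa$* if:

1. solvability implies $G(a)\le\gamma$;
2. on the open set $\{a:\kappa G(a)<\gamma\}$, it has a solution that depends continuously on $a$.

It is *exact* if this holds with $\kappa=1$.

Some regularity is necessary, since one real number could otherwise encode all the data. The usual criteria satisfy the continuity requirement automatically.

**Lemma 2.1.** Suppose a criterion is solvable whenever $\kappa G<\gamma$. Then condition 2 holds in each of the following cases.

(a) Whenever the criterion is solvable, a solution is given by a fixed forward or backward recursion with continuous updates and a fixed starting value.

(b) Step $k$ consists of strict LMIs with coefficients continuous in $a_k$, together with linear equations with constant coefficients. The LMIs may have any size and any number of auxiliary unknowns used only at that step.

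*Proof.* Case (a) is immediate. In case (b), a solution for $a$ remains a solution near $a$. Combine these locally constant solutions by a partition of unity. The result is a solution because the solution set for each $a$ is convex. ∎

**Definition 2.2.** Fix $n,T,R_0$. A *$\kappa$-summary of size $d$* is a map from the data into $\mathbb R^d\times\{0,1\}^d$ whose first component is continuous and which has the following property. If $a$ and $\tilde a$ have the same image, then their gains satisfy
$$
g_T(R)\le\kappa\,\tilde g_T(R)\qquad\text{for all }R\ge0.
$$

We use four standard results.

**Lemma 2.2.**

(i) [9, Thm. II.13] Let $p\ge q$ and $u>0$. With probability at least $1-2e^{-u^2/2}$, all singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+u$ of $\sqrt p$.

(ii) [10] If $\mathcal Z$ is closed and $\nu_N(\mathcal Z)\ge1/2$, then $\nu_N\{x:\operatorname{dist}(x,\mathcal Z)>u\}\le e^{-u^2/2}$.

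(iii) (Gromov's waist theorem [11]; see [12, Thm. 1.1].) Let $1\le d\le N$. Every continuous map $\mathbb R^N\to\mathbb R^d$ has a fibre whose closed $u$-neighbourhood has Gaussian measure at least $\nu_d\{\|x\|\le u\}$, for all $u>0$.

(iv) (Borsuk–Ulam [13].) Every continuous map $\mathbb S^d\to\mathbb R^d$ takes equal values at some pair of antipodal points.

## III. Lower Bound for Lyapunov-type Criteria

We construct a large convex family of systems in which distant members have different gains. We then show that a criterion of small width must confuse two distant members.

Call a set $\mathcal Z\subset\mathbb R^N$ *large* if it is compact and convex, $\mathcal Z=-\mathcal Z$, and $\nu_N(\mathcal Z)\ge1/2$. Call two points *distant* if their Euclidean distance in $\mathbb R^N$ is at least $\sqrt N/10$.

**Lemma 3.1.** Let $N$ exceed an absolute constant, let $\mathcal Z\subset\mathbb R^N$ be large, and let $1\le d\le N/1000$.

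(i) There is an odd continuous map $\sigma:\mathbb S^d\to\mathcal Z$ such that $\sigma(\theta)$ and $\sigma(-\theta)$ are distant for every $\theta$.

(ii) Every map $\mathcal Z\to\mathbb R^d\times\{0,1\}^d$ with continuous first component takes equal values at two distant points.

*Proof.* See the Appendix.

**Lemma 3.2.** Let $n\ge n_0$, $\kappa\ge1$ and $4\log_2n\le t\le\tau$. There exist

- a large set $\mathcal Z\subset\mathbb R^N$ with $N\ge cn^2(1+t/\kappa)$;
- positive integers $k_0,J$ with $k_0+J\le t$;
- systems $\Sigma_z$ of the form (4), with $k_0$ steps, a common dimension at most $n/2$, and coefficients continuous in $z\in\mathcal Z$;
- weights $Q_j=Q_j(z,\tilde z)\ge0$, $1\le j\le J$, continuous on $\mathcal Z^2$,

such that, whenever $z$ and $\tilde z$ are distant,
$$
g_z(Q_j)>\kappa\,g_{\tilde z}(Q_j)\qquad\text{for some }j. \tag{5}
$$
Here $g_z$ denotes the function $g_{k_0}$ of $\Sigma_z$ with $R_0=I$.

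*Proof.* See the Appendix.

**Theorem 3.1.** Let $n\ge n_0$, $T\ge4\log_2n$, $\gamma>\kappa\ge1$, and $R_k=I$ for all $k$. Every Lyapunov-type criterion with conservatism at most $\kappa$ has width
$$
d\ \ge\ c\,n^2\Big(1+\frac{\min\{T,\tau\}}{\kappa}\Big). \tag{6}
$$
This remains true if the criterion is required to work only for systems (4).

*Proof.* Apply Lemma 3.2 with $t=\min\{T,\tau\}$. Suppose that $d\le N/1000$, and take $\sigma$ from Lemma 3.1(i). Write $g_\theta=g_{\sigma(\theta)}$ and $Q_j^\theta=Q_j(\sigma(-\theta),\sigma(\theta))$. By (5) and compactness, there is $\delta>0$ such that
$$
\max_j\big[g_{-\theta}(Q_j^\theta)-\kappa g_\theta(Q_j^\theta)\big]>\delta\qquad\text{for all }\theta\in\mathbb S^d .
$$
The rescaled weights $\hat Q_j^\theta=\gamma Q_j^\theta/(\kappa g_\theta(Q_j^\theta)+\delta)$ are continuous in $\theta$ and satisfy
$$
\kappa\max_jg_\theta(\hat Q_j^\theta)<\gamma<\max_jg_{-\theta}(\hat Q_j^\theta). \tag{7}
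$$

We next define data $a(\theta,\vartheta)$ whose first $k_0$ steps depend only on $\theta$ and whose later steps depend only on $\vartheta$. Use two groups of coordinates $x^{\rm I},x^{\rm II}$, each of the dimension of $\Sigma_z$. Any further coordinates are zero from time $1$ on. Let $\eta>0$.

- The first $k_0$ steps run $\Sigma_{\sigma(\theta)}$ on $x^{\rm I}$, with the coefficients of step $0$ multiplied by $\eta$, and set $x^{\rm II}$ to zero.
- For $1\le j\le J$, step $k_0+j-1$ keeps $x^{\rm I}$ and replaces $x^{\rm II}$ by $\eta^{-1}(\hat Q_j^\vartheta)^{1/2}x^{\rm I}$.
- All later coefficients are zero.

By compactness, there is $\mu$, independent of $\theta$ and $\eta$, such that the gains at times $1,\dots,k_0$ are at most $\eta^2\mu$. The gain at time $k_0+j$ then lies between $g_\theta(\hat Q_j^\vartheta)$ and $g_\theta(\hat Q_j^\vartheta)+\eta^2\mu$. The gain at time $0$ is $1<\gamma/\kappa$. By (7) and compactness, we can therefore fix $\eta$ so small that
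$$
\kappa\,G(a(\theta,\theta))<\gamma<G(a(-\theta,\theta))\qquad\text{for all }\theta. \tag{8}
$$

Condition 2 of Definition 2.1 gives solutions $p_0(\theta),\dots,p_T(\theta)$ for $a(\theta,\theta)$ that are continuous in $\theta$. By the Borsuk–Ulam theorem, $p_{k_0}(\theta)=p_{k_0}(-\theta)$ for some $\theta$. The sequence
$$
p_0(-\theta),\dots,p_{k_0}(-\theta),\ p_{k_0+1}(\theta),\dots,p_T(\theta)
$$
then solves the criterion for $a(-\theta,\theta)$. By (8), this contradicts condition 1. Hence $d>N/1000$. ∎

**Remark 3.1.** The assumption $\gamma>\kappa$ excludes only a vacuous case, since $G\ge1$. The theorem concerns time-varying data, such as a given sequence $F_k$ in (2). It gives no bound for a test that receives only constant plant matrices and certifies all sequences $F_k$ at once.

**Remark 3.2.** The use of the Borsuk–Ulam theorem against continuous parametrizations is familiar from nonlinear approximation [14]. Splicing two accepted inputs is the standard rectangle argument of communication complexity [15]. The new ingredient is Lemma 3.2.

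## IV. Construction of Criteria and Summaries

We first attain (6) by running several Lyapunov equations side by side. The vector $\tilde x_k=(x_k,\mathcal Ex_k)$ satisfies $\tilde x_{k+1}=\Theta_k\tilde x_k$, where the matrices
$$
\Theta_k=\begin{bmatrix}\mathcal A_k+w_k\mathcal C_k&\bar{\mathcal A}_k+w_k\bar{\mathcal C}_k\\0&\mathcal E(\mathcal A_k+\bar{\mathcal A}_k)\end{bmatrix}
$$
are independent. Put $\mathcal L_k(Y)=\mathcal E(\Theta_kY\Theta_k')$, with adjoint $\mathcal L_k^*(Y)=\mathcal E(\Theta_k'Y\Theta_k)$. With $\iota=[I\ I]'R_0^{-1/2}$ and $\tilde R_k=\operatorname{diag}(R_k,0)$, independence gives
$$
W_k(R_k)=\iota'\,\mathcal L_0^*\cdots\mathcal L_{k-1}^*(\tilde R_k)\,\iota. \tag{9}
$$

**Theorem 4.1.** Let $\ell=n(2n+1)$. For all $n,T,\gamma$ and all weights, system (3) has criteria with

(a) width $\ell\,\lceil (T+1)/\lfloor\kappa\rfloor\rceil$ and conservatism at most $\kappa$, for each $\kappa\ge1$;

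(b) width $\ell$ and conservatism at most $n$;

(c) width $\ell\,n(n+1)/2$ and conservatism $1$.

Consequently, (6) is sharp up to an absolute constant if $T\le\tau$, if $\kappa\le1+n^{-1/2}$, or if $\kappa\ge n$.

*Proof.* (a) Divide $\{0,\dots,T\}$ into $\lceil (T+1)/\lfloor\kappa\rfloor\rceil$ groups of at most $\lfloor\kappa\rfloor$ times. For each group $\mathcal T$, impose
$$
Y_T=\mathbf 1_{T\in\mathcal T}\tilde R_T,\qquad Y_k=\mathcal L_k^*(Y_{k+1})+\mathbf 1_{k\in\mathcal T}\tilde R_k,\qquad \iota'Y_0\iota\le\gamma I.
$$
By (9), $\iota'Y_0\iota=\sum_{k\in\mathcal T}W_k(R_k)$. This sum dominates each of its terms and is at most $\kappa GI$.

(b), (c) For symmetric $S$, let $Y_0=\iota S\iota'$ and $Y_{k+1}=\mathcal L_k(Y_k)$. By (9),
$$
\operatorname{tr}(\tilde R_kY_k)=\operatorname{tr}(SW_k(R_k)).
$$
For (b), take $S=I$ and require this number to be at most $\gamma$ for every $k$. It lies between $g_k(R_k)$ and $ng_k(R_k)$. For (c), run one recursion for each element $S$ of a basis of the symmetric matrices. These recursions determine $W_k(R_k)$, so we can require $W_k(R_k)\le\gamma I$.

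Lemma 2.1(a) gives continuity in all three cases. The last assertion follows by comparison with (6), since $\tau=n^2$ when $\kappa\le1+n^{-1/2}$. ∎

**Corollary 4.1.** Let $n\ge n_0$ and $T\ge4\log_2n$. In the worst case over thresholds and weights:

(i) the least width of an exact criterion is $\Theta(n^2\min\{T,n^2\})$;

(ii) a criterion of width at most $bn^2$ has conservatism at least $c\min\{n,T\}/b$, while width $n(2n+1)$ achieves conservatism at most $\min\{n,T+1\}$.

*Proof.* Combine Theorems 3.1 and 4.1, using $\tau\ge n$. ∎

The right side of (6) stops growing at $T=\tau$. We now show that the information needed about the past also stops growing there. A *product vector* is a vector $u=\xi\otimes v$ with $\xi,v\in\mathbb R^n$.

**Lemma 4.1.** Let $S>0$ have order $n^2$, and let $\Omega(S)$ be the set of product vectors with $u'Su=1$. There is a set $\mathcal U(S)\subset\Omega(S)$ of at most $2^{13n}$ points such that every symmetric $H$ satisfies
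$$
\max_{u\in\Omega(S)}|u'Hu|\le2\max_{u\in\mathcal U(S)}|u'Hu|.
$$

**Lemma 4.2.** Fix $\beta>0$ and $0<\delta<1$. Every $\Psi\ge0$ of order $n^2$ with $\operatorname{tr}\Psi\le n$ can be assigned a string of at most $240n^2/(\beta\delta^2)$ bits, of a length independent of $\Psi$, that determines a matrix $S>0$ with
$$
|u'(\Psi+\beta I)u-u'Su|\le\delta\,u'Su\qquad\text{for all product vectors }u. \tag{10}
$$

Both lemmas are proved in the Appendix.

**Theorem 4.2.** Let $n\ge n_0$ and $\kappa\ge1$. For every $T$ and $R_0$, system (3) has a $\kappa$-summary of size at most $Cn^2(1+\tau/\kappa)$. If $T\ge\tau$ and $R_0=I$, every $\kappa$-summary has size at least $cn^2(1+\tau/\kappa)$.

*Proof.* For the lower bound, apply Lemma 3.2 with $t=\tau$. Pad $\Sigma_z$ to dimension $n$ with zero coefficients, and keep its state constant after time $k_0$. By Lemma 3.1(ii), a summary of size at most $N/1000$ takes equal values at two distant points. This contradicts (5).

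For the upper bound, write $X=X_T$. If $\tau=n^2$, then $\kappa\le2$. In this case, store the $n^4$ entries of $\mathcal E(\operatorname{vec}X\operatorname{vec}X')$. They are continuous in the data and determine $g_T$.

Otherwise $\kappa>1$ and $\tau/\kappa=n\kappa/(\kappa-1)^2$. Store $P=\mathcal E(XX')$ as the continuous component. Let $\hat X=(P^{1/2})^+X$, where $+$ denotes the pseudoinverse. The columns of $X$ lie in the range of $P$ almost surely, so $X=P^{1/2}\hat X$. The matrix
$$
\Psi=\mathcal E\big[(\operatorname{vec}\hat X)(\operatorname{vec}\hat X)'\big]
$$
has trace $\operatorname{rank}P\le n$. Store its string from Lemma 4.2 with
$$
\beta=\kappa/n,\qquad\delta=(\kappa-1)/(5\kappa).
$$
This takes at most $6000\,n^2\tau/\kappa$ bits.

Suppose two data sequences have the same $P$ and the same string. Given $R\ge0$, write $P^{1/2}RP^{1/2}=\sum_iv_iv_i'$. For a unit vector $\xi$ and $u_i=\xi\otimes v_i$,
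$$
\sum_iu_i'(\Psi+\beta I)u_i=\xi'W_T(R)\xi+\beta\operatorname{tr}(PR).
$$
Apply (10) to both systems and maximize over $\xi$. With $\lambda=(1+\delta)/(1-\delta)$, we obtain
$$
g_T(R)\le\lambda\tilde g_T(R)+(\lambda-1)\beta\operatorname{tr}(PR).
$$
Now $\operatorname{tr}(PR)=\operatorname{tr}\tilde W_T(R)\le n\tilde g_T(R)$, and $\lambda-1\le5\delta/2=(\kappa-1)/(2\kappa)$. Therefore
$$
g_T(R)\le\big[1+(\lambda-1)(1+\kappa)\big]\tilde g_T(R)\le\kappa\,\tilde g_T(R).\qquad∎
$$

**Remark 4.1.** For $\kappa=1+\delta$ with $n^{-1/2}\le\delta\le1$, the optimal size is $\Theta(n^3/\delta^2)$. Listing the Kraus operators of [8] takes $O(n^3\delta^{-2}\log(n/\delta))$ real numbers. Theorem 4.2 uses a different representation, has no logarithmic factor, and covers large $\kappa$. Its lower bound holds for every representation allowed by Definition 2.2.

**Remark 4.2.** The summary is not claimed to be efficiently or recursively computable. In particular, we do not determine the least width of a criterion when $T\gg\tau$ and $1+n^{-1/2}<\kappa<n$.

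## V. Verification Example

In (2), take $B=D=0$ and $A_2=C_2=0$, so that the gains and their perturbations have no effect. Let $T=1$ and $R_0=R_1=I$. The block-trace recursion of [1, Thm. 4.1] gives
$$
\bar P_1=\operatorname{diag}(A_1A_1',\ A_1A_1'+2C_1C_1'),
$$
and its test is $\bar P_1\le\gamma I$. The true gain at time $1$ is $\|A_1'A_1+C_1'C_1\|$.

Choose
$$
A_1=\begin{bmatrix}1&0\\0&1/3\end{bmatrix},\qquad C_1=\begin{bmatrix}0&0\\2/3&0\end{bmatrix},\qquad\gamma=\frac43 .
$$
Then $\bar P_1=\operatorname{diag}(1,1/9,1,1)$ passes the test, but $G=13/9>\gamma$. The test is therefore not sufficient.

For $n=1$, $A_1=C_1=1$ and $\gamma=2$, we have $G=2$ but $\bar P_1=\operatorname{diag}(1,3)$. The test is therefore not necessary. Both examples also apply to the inequality form [1, Thm. 4.2], whose least solution is $\bar P_k$.

In the first example, replacing $C_1$ by $\operatorname{diag}(0,2/3)$ leaves $\bar P_1$ unchanged and gives $G=1$. Thus no other condition on $\bar P_1$ can be exact. Corollary 4.1 extends this obstruction, for large $n$ and $T\ge4\log_2n$, to all criteria of width $O(n^2)$.

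## VI. Conclusion

For time-varying systems and criteria with continuous solutions, one scalar multiplicative noise raises the width of an exact finite-time stability test from $O(n^2)$ to $\Theta(n^2\min\{T,n^2\})$, provided $n$ is large and $T\ge4\log_2n$. At quadratic width, the simple tests of Theorem 4.1 have the best possible order of conservatism. It remains open whether a stepwise criterion can attain the optimal summary size on arbitrarily long horizons. For $\kappa=2$, the least width on such horizons lies between $cn^3$ and $Cn^4$.

## VII. Appendix

### Proof of Lemma 3.1

Let $\Pi$ be the nearest-point map onto $\mathcal Z$. It is odd and $1$-Lipschitz. If $\|\Pi x-z_0\|\le\sqrt N/5$, then either $\operatorname{dist}(x,\mathcal Z)>\sqrt N/10$ or $\|x-z_0\|\le0.3\sqrt N$.

The unit ball has volume at most $(2\pi e/N)^{N/2}$. Hence any ball of radius $0.3\sqrt N$ has Gaussian measure at most $(0.3\sqrt e)^N\le2^{-N}$. Together with Lemma 2.2(ii), this gives, for every $z_0$,
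$$
\nu_N\{x:\|\Pi x-z_0\|\le\sqrt N/5\}\le2e^{-N/200}. \tag{11}
$$

(i) Let $H$ be a standard Gaussian $N\times(d+1)$ matrix. Take a $1/20$-net of $\mathbb S^d$ with at most $41^{d+1}$ points. For each unit $\theta$, the vector $H\theta$ is standard Gaussian. Since $d\le N/1000$,
$$
2\cdot41^{d+1}e^{-N/200}+2e^{-N/2}<1
$$
for large $N$. By (11) and Lemma 2.2(i), some $H$ therefore satisfies $\|H\|\le3\sqrt N$ and $\|\Pi H\theta\|>\sqrt N/5$ at every point of the net. The odd map $\sigma(\theta)=\Pi H\theta$ then satisfies
$$
\|\sigma(\theta)\|\ge\sqrt N/5-3\sqrt N/20=\sqrt N/20
$$
on the whole sphere.

(ii) Let $f$ be the continuous component. Apply Lemma 2.2(iii) to $f\circ\Pi$ with $u=\sqrt N/10\ge\sqrt{2d}$. By Markov's inequality, the $u$-neighbourhood of some fibre has measure at least $1/2$.

Divide this fibre into at most $2^d$ classes according to the bits assigned to $\Pi x$. Suppose that no class has two distant points in its image under $\Pi$. Then $\Pi$ maps the $u$-neighbourhood of each class into a ball of radius $\sqrt N/5$. By (11), $1/2\le2^{d+1}e^{-N/200}$, which is false for large $N$. ∎

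### Proof of Lemma 3.2

Put $m=\lfloor n/150\rfloor$. We specify each weight by its quadratic form in the state.

**Case 1: $\kappa\le1.01$ and $t\ge n$.** Let
$$
s=\min\Big\{m,\ \Big\lfloor\frac t{4m}\Big\rfloor,\ \Big\lfloor\frac1{10^4(\kappa-1)^2}\Big\rfloor\Big\},\qquad q=\lfloor m/s\rfloor,
$$
omitting the last entry if $\kappa=1$. Each entry is at least $1$. Since $t\le\tau$, each is also at least $ct/n$.

The parameter $z$ consists of $q$ matrices $z^i$ of order $sm$. Thus $N=qs^2m^2\ge sm^3/2\ge cn^2t$. Put $Z^i=z^i/(4\sqrt{sm})$, and let
$$
\mathcal Z=\{z:\|Z^i\|\le1\text{ for all }i\}.
$$
Lemma 2.2(i) gives $\nu_N(\mathcal Z)\ge1-2me^{-2m}\ge1/2$, so $\mathcal Z$ is large. Divide $Z^i$ into $m\times m$ blocks $Z^i_{jl}$, $1\le j,l\le s$.

Split the random vector
$$
\begin{bmatrix}I&Z^i\\(Z^i)'&I\end{bmatrix}^{1/2}(w_1,\dots,w_{2sm})'
$$
into consecutive vectors $\zeta^i_1,\dots,\zeta^i_s,\bar\zeta^i_1,\dots,\bar\zeta^i_s\in\mathbb R^m$. Each has covariance $I$, and $\mathcal E[\zeta^i_j(\bar\zeta^i_l)']=Z^i_{jl}$.

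The state consists of $y,\bar y\in\mathbb R^m$ and $2qs$ scalars $o^i_j,\bar o^i_l$, so its dimension is at most $4m$. The vectors $y,\bar y$ keep their initial values, and step $0$ sets the scalars to zero. Steps $1,\dots,2sm$ accumulate
$$
o^i_j=y'\zeta^i_j,\qquad\bar o^i_l=\bar y'\bar\zeta^i_l .
$$
Each of these is a sum over $k$ of $w_k$ times a linear function of $(y,\bar y)$, and step $k$ adds the $k$th term. The system therefore has the form (4), with coefficients continuous in $z$, and $k_0=2sm+1$.

For each $(i,j,l)$, let $Q$ be the form
$$
(o^i_j+\bar o^i_l)^2+\|y\|^2+\|\bar y\|^2-2y'\tilde Z^i_{jl}\bar y .
$$
It is positive semidefinite because $\|\tilde Z^i_{jl}\|\le1$. There are $J=qs^2\le sm$ such forms, so $k_0+J\le4sm\le t$. Under $\Sigma_z$, the form has expectation
$$
2\|y\|^2+2\|\bar y\|^2+2y'(Z^i_{jl}-\tilde Z^i_{jl})\bar y .
$$
Hence $g_z(Q)=2+\|Z^i_{jl}-\tilde Z^i_{jl}\|$ and $g_{\tilde z}(Q)=2$.

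If $z,\tilde z$ are distant, some $m\times m$ block of $z-\tilde z$ has Frobenius norm at least $m/10$, and thus spectral norm at least $\sqrt m/10$. For that block,
$$
\|Z^i_{jl}-\tilde Z^i_{jl}\|\ge\frac1{40\sqrt s}>2(\kappa-1).
$$
This proves (5).

Outside Case 1, we have $t\le101^2n$ by (1).

**Case 2: Case 1 fails, $\kappa\le t$, and $s:=\lceil10^5\kappa\rceil\le m$.** Let $r=2^L$ be the largest power of two with $sr\le m$. Put $h=36m$ and $q=\min\{m,\lfloor t/4\rfloor\}$, so that $q\ge ct$. The parameter $z$ is an $h\times qr$ matrix. Since $r\ge m/(2s)$ and $t\ge\kappa$,
$$
N=qhr\ge cn^2(1+t/\kappa).
$$

*The parameter set.* Divide $h\times qr$ matrices into $q$ blocks of $r$ columns. A *short submatrix* consists of at most $s$ blocks, and so has at most $m$ columns. Consider a standard Gaussian matrix divided by $\sqrt h$. By Lemma 2.2(i) with $u=2\sqrt m$, all its short submatrices have singular values in $[1/2,2]$ with probability at least $1-2^{m+1}e^{-2m}\ge1/2$.

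Fix a matrix $U=[U_1\cdots U_q]$ with this property. Write $z/\sqrt h=V=[V_1\cdots V_q]$, and let $\mathcal Z$ be the set of $z$ for which every short submatrix of $V$ has norm at most $2$. This set is large. Define
$$
\Gamma_i=\begin{bmatrix}U_i\\V_i\end{bmatrix}\in\mathbb R^{2h\times r}.
$$

*The system.* The state consists of $y\in\mathbb R^q$, vectors $v^l\in\mathbb R^{2^l}$ for $0\le l\le L$, and $o\in\mathbb R^{2h}$. Its dimension is at most $75m\le n/2$. The vector $y$ keeps its initial value, and step $0$ sets everything else to zero. For $1\le k\le q+L+1$, let
$$
v^0_{k+1}=y^{(k)}w_k,\qquad v^{l+1}_{k+1}=\begin{bmatrix}v^l_k\\v^l_kw_k\end{bmatrix}\ (l<L),\qquad o_{k+1}=o_k+\Gamma_{k-L-1}v^L_k .
$$
Here $y^{(k)}$ is the $k$th coordinate of $y$, taken as zero for $k>q$, and $\Gamma_i=0$ for $i\le0$.

Induction on the level $l$ shows that $v^L_{i+L+1}=y^{(i)}\omega_i$, where $\omega_i$ lists the $r$ products
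$$
w_i\prod_{j\in\mathcal I}w_j,\qquad\mathcal I\subset\{i+1,\dots,i+L\}.
$$
Distinct pairs $(i,\mathcal I)$ give distinct sets of factors, so all these products are orthonormal. At time $k_0=q+L+2$ we have $o=\sum_iy^{(i)}\Gamma_i\omega_i$. Therefore the form $Q=\|H'o\|^2$ satisfies
$$
g_z(Q)=\max_j\|\Gamma_j'H\|_F^2 . \tag{12}
$$

*The weights.* Let
$$
\mathcal B=\Big\{\sum_j\tilde\Gamma_j\Xi_j:\ \Xi_j\in\mathbb R^{r\times r},\ \sum_j\|\Xi_j\|_F\le\sqrt{\kappa r}\Big\}.
$$
Let $H_i$ be $\Gamma_i$ minus its nearest point in $\mathcal B$ in the Frobenius norm, and put $Q_i=\|H_i'o\|^2$. The compact convex set $\mathcal B$ varies continuously with $\tilde z$ in the Hausdorff metric, so $Q_i$ is continuous in $(z,\tilde z)$. Here $J=q$, and $k_0+J\le t/2+\log_2n+2\le t$.

If $\Gamma_i\notin\mathcal B$, then $H_i$ strictly separates $\Gamma_i$ from $\mathcal B$. Thus
$$
\sqrt r\,\|\Gamma_i'H_i\|_F\ge\operatorname{tr}(\Gamma_i'H_i)>\max_{Y\in\mathcal B}\operatorname{tr}(Y'H_i)=\sqrt{\kappa r}\,\max_j\|\tilde\Gamma_j'H_i\|_F ,
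$$
and (12) gives (5). It remains to find such an $i$.

*Separation.* If $z,\tilde z$ are distant, some $i$ satisfies
$$
\|V_i-\tilde V_i\|_F\ge\sqrt r/10. \tag{13}
$$
Suppose $\Gamma_i\in\mathcal B$, with coefficients $\Xi_j$. Stack the blocks $\Delta_i=\Xi_i-I$ and $\Delta_j=\Xi_j$, $j\ne i$, into a matrix $\Delta$. Then
$$
U\Delta=0,\qquad\tilde V\Delta=V_i-\tilde V_i,\qquad\sum_j\|\Delta_j\|_F\le2\sqrt{\kappa r}.
$$

We use the sorting argument of compressed sensing [16]. Write $\Delta=\Delta^{(0)}+\Delta^{(1)}+\cdots$, where $\Delta^{(0)}$ retains the $s$ blocks of largest Frobenius norm, $\Delta^{(1)}$ the next $s$, and so on. The norm of each block in a group is at most the average block norm in the preceding group. Hence
$$
\sum_{l\ge1}\|\Delta^{(l)}\|_F\le\frac1{\sqrt s}\sum_j\|\Delta_j\|_F\le\rho:=2\sqrt{\kappa r/s}.
$$
Since $U\Delta=0$, we have $\frac12\|\Delta^{(0)}\|_F\le\|U\Delta^{(0)}\|_F\le2\rho$. Because $\tilde z\in\mathcal Z$, it follows that
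$$
\|V_i-\tilde V_i\|_F\le2\sum_{l\ge0}\|\Delta^{(l)}\|_F\le10\rho\le20\sqrt{r/10^5}<\sqrt r/10 .
$$
This contradicts (13), so $\Gamma_i\notin\mathcal B$.

**Case 3: neither of the preceding cases holds.** Then $t<\kappa$ or $\kappa\ge cn$. Since $t\le101^2n$, we have $t/\kappa\le C$ in either event, and $N=m^2$ suffices.

Let $\mathcal Z$ be the Frobenius ball of radius $\sqrt{2N}$ in $\mathbb R^{m\times m}$. It is large by Markov's inequality. The state is $(y,o)\in\mathbb R^{2m}$, and the single step maps it to $(y,zy)$. Take the single weight $Q=\|o-\tilde zy\|^2$. Then $g_{\tilde z}(Q)=0$, whereas $g_z(Q)=\|z-\tilde z\|^2>0$ for $z\ne\tilde z$. ∎

### Proof of Lemma 4.1

We apply Fekete interpolation to a high power of the form, a device from polynomial approximation [17].

Let $\mathcal V$ be the space of restrictions to the compact set $\Omega(S)$ of homogeneous polynomials of degree $32n$ in $u$. Substituting $u=\xi\otimes v$ gives a polynomial that is homogeneous of degree $32n$ in each of $\xi$ and $v$. Therefore
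$$
q:=\dim\mathcal V\le\binom{33n}{n}^2\le(33e)^{2n}\le2^{13n}.
$$
Take a basis $f_1,\dots,f_q$ of $\mathcal V$. Let $\mathcal U(S)=\{u_1,\dots,u_q\}$ maximize $|\det[f_i(u_j)]|$ over $\Omega(S)^q$. The maximum is positive. By Cramer's rule, the Lagrange interpolation functions for these points are bounded by $1$ in absolute value. Thus
$$
\max_{\Omega(S)}|f|\le q\max_{\mathcal U(S)}|f|\qquad\text{for all }f\in\mathcal V.
$$
Apply this to $f=(u'Hu)^{16n}$ and use $q^{1/(16n)}\le2$. ∎

### Proof of Lemma 4.2

The string records corrections to an estimate that the decoder can reproduce, as in Aaronson's simulation of quantum messages [18]. The corrections are rank-one steps for the LogDet divergence, as used in metric learning [19].

Fix in advance an ordered set $\mathcal U(S)$ for each $S>0$. Put $\Psi_\beta=\Psi+\beta I$ and start from $S=\beta I$. As long as some $u\in\mathcal U(S)$ satisfies $|u'\Psi_\beta u-1|>\delta/2$, choose one and update
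$$
S^{-1}\leftarrow S^{-1}+\rho\,uu',\qquad\rho=-\frac\delta4\operatorname{sign}(u'\Psi_\beta u-1).
$$
Record the index of $u$ and the sign of $\rho$. Since $u'Su=1$ and $|\rho|<1/4$, the matrix remains positive definite, and $\det S^{-1}$ is multiplied by $1+\rho$.

Consider the potential
$$
\Phi(S)=\operatorname{tr}(S^{-1}\Psi_\beta)-\log\det(S^{-1}\Psi_\beta)-n^2 .
$$
It is nonnegative because $x-\log x-1\ge0$ for $x>0$. Its initial value is at most $\operatorname{tr}\Psi/\beta\le n/\beta$. An update changes it by
$$
\rho\,u'\Psi_\beta u-\log(1+\rho)\le\rho(u'\Psi_\beta u-1)+\rho^2\le-\delta^2/16 .
$$
The process therefore stops after at most $16n/(\beta\delta^2)$ updates.

Pad the record to $\lfloor16n/(\beta\delta^2)\rfloor$ entries with a blank symbol. Each entry takes $13n+2\le15n$ bits, which gives the stated length, and the record determines the final $S$. At termination, $|u'(\Psi_\beta-S)u|\le\delta/2$ on $\mathcal U(S)$. Lemma 4.1 and homogeneity give (10). ∎
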